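# On Voting Ensembles and Counting Carries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Matan's tight bounds on the performance of a $k$-of-$n$ voting ensemble. One formula defines an optimal ensemble for all values of the individual performances, and one telescoping sum verifies it. The same formula attains every value between the bounds. We also correct an index in the lower bound for special majorities.

**Keywords:** Ensembles, Majority Vote, Boole–Fréchet Bounds, Systematic Sampling.

## 1 Introduction

We consider how well, and how badly, a committee of classifiers can vote when only the performance of each member is known. Matan (1996) gives both extremes in closed form. The inequalities are easy, and the difficulty lies in exhibiting ensembles that attain them.

The obstacle is that some members may be too strong for all their correct votes to be useful. Matan handles this by a double induction with three cases. The proof below gives every member the same rule and never determines which members are too strong. It uses only linearity of expectation and addition modulo a real number.

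## 2 A Motivating Example

**Example 1 (Ten digits)** Let the domain consist of the equally likely digits $0,\dots,9$. We want five classifiers that are correct on 1, 2, 3, 4 and 9 digits respectively. Each majority needs two correct votes from the first four members, who have ten such votes among them. So the majority is correct on at most five digits.

To reach five, write the digits in a row. For each member in turn, add its quota to the first five entries modulo 5, and leave the other entries alone. Make the member correct where the new entry is below its quota (shown in bold).

| Member | Quota | Rotated entries | Fixed entries |
|---|---|---|---|
| (start) | | 0 1 2 3 4 | 5 6 7 8 9 |
| $h_1$ | 1 | 1 2 3 4 **0** | 5 6 7 8 9 |
| $h_2$ | 2 | 3 4 **0 1** 2 | 5 6 7 8 9 |
| $h_3$ | 3 | **1 2** 3 4 **0** | 5 6 7 8 9 |
| $h_4$ | 4 | **0 1 2 3** 4 | 5 6 7 8 9 |
| $h_5$ | 9 | **4 0 1 2 3** | **5 6 7 8** 9 |

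Each row is a permutation, so each quota is met exactly, even the one that exceeds the modulus. Each of the first five columns has three correct votes. The first four members are correct exactly when their addition wraps around, that is, produces a carry. The general proof counts these carries.

## 3 Performance Bounds on voting ensembles

Fix a domain $X$, a distribution $\mathcal D$ and a target concept $c:X\to\{0,1\}$. For classifiers $h_1,\dots,h_n:X\to\{0,1\}$, write $\mathcal I_i=[h_i=c]$ for the correctness indicators and $g_i=E(\mathcal I_i)$ for the performances. For $1\le k\le n$ put

$$g_k^n=\Pr(\mathcal I_1+\dots+\mathcal I_n\ge k).$$

When $k>n/2$, this is the performance of the $k$-of-$n$ classifier, which outputs a class that receives at least $k$ votes and otherwise answers "unknown".

The inequalities below hold for every $\mathcal D$. To attain them we use a variable $u=u(x)$ that is uniform on $[0,1)$. Matan works with a density, in which case one may take the first coordinate of $x$ and apply its own distribution function. More generally, every distribution without atoms admits such a variable. Some assumption is necessary: on a domain of two equally likely points, no classifier performs at 75%.

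**Theorem 1** *Let $1\le k\le n$ and $0\le g_1\le\dots\le g_n\le1$. Over all ensembles with these performances,*

$$\max g_k^n=\min\big(1,\Sigma(1),\dots,\Sigma(k)\big),\tag{1}$$

$$\min g_{n-k+1}^n=\max\big(0,\xi(1),\dots,\xi(k)\big),\tag{2}$$

*where*

$$\Sigma(m)=\frac1m\sum_{i=1}^{n-k+m}g_i,\qquad \xi(m)=\frac1m\sum_{i=k-m+1}^{n}g_i-\frac{n-k}{m}.$$

As $k$ varies, this gives both extremes for every threshold. Matan prints $g_k^n$ on the left of (2). For a simple majority $n-k+1=k$, so the two statements coincide. For larger majorities the printed version is false (Example 2).

**Proof** Let $d=n-k$ be the number of errors that the vote tolerates. Let $s_j=g_1+\dots+g_j$, with $s_0=0$. A number $t\in[0,1]$ is at most the right side of (1) if and only if

$$s_j\ge(j-d)\,t\qquad\text{for } j=1,\dots,n.\tag{3}$$

Indeed, the inequality is automatic for $j\le d$, and for $j=d+m$ it says $\Sigma(m)\ge t$.

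- **(Upper Bound)** With probability $g_k^n$ at most $d$ members err, and then at least $j-d$ of the first $j$ are correct. The expected number of correct members among the first $j$ is $s_j$. Hence $t=g_k^n$ satisfies (3).

- **(Attainment)** Let $t\in[0,1]$ satisfy (3). For $i=0,\dots,n$ define

  $$u_i=\begin{cases}(u+s_i)\bmod t & u<t\\ u & u\ge t,\end{cases}\tag{4}$$

  and for $i\ge1$ let $h_i$ agree with $c$ exactly where $u_i<g_i$. Rotating $[0,t)$ preserves length, so $u_i$ is uniform on $[0,1)$ and $h_i$ has performance $g_i$.

  We claim that at most $d$ members err at any point with $u<t$. If any member errs there, let $h_j$ be the last one. Then $g_1\le\dots\le g_j\le u_j<t$. So for $1\le i\le j$, the value $u_i$ is either $u_{i-1}+g_i$, which is at least $g_i$, or $u_{i-1}+g_i-t$, which is less than $g_i$. In other words, $\mathcal I_i$ is the carry:

  $$t\,\mathcal I_i=g_i+u_{i-1}-u_i.$$

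  Summing, and using $u_0\ge0$, $u_j<t$ and (3), we get

  $$t\,(\mathcal I_1+\dots+\mathcal I_j)=s_j+u_0-u_j>s_j-t\ge(j-d-1)\,t.\tag{5}$$

  Thus at least $j-d$ of the first $j$ members are correct. No later member errs, which proves the claim.

  Hence $g_k^n\ge\Pr(u<t)=t$. Taking $t$ to be the right side of (1) proves (1).

- **(Lower Bound)** Replace each $h_i$ by $1-h_i$. This is a bijection onto the ensembles with performances $1-g_n\le\dots\le1-g_1$. At least $k$ new members are correct exactly where fewer than $n-k+1$ old members are. Applying (1) to the new ensembles gives

  $$\max\,(1-g_{n-k+1}^n)=\min\Big(1,\ \min_{1\le m\le k}\frac1m\sum_{i=k-m+1}^n(1-g_i)\Big).$$

  The $m$-th term on the right is $1-\xi(m)$, which proves (2). ∎

Ties among the $g_i$, and the values $t=0$ and $t=1$, need no separate treatment. When $t=0$, the first line of (4) is never used.

## 4 Examples & Ramifications

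**Example 2 (Special majorities)** Take $n=k=3$ and $g_1=g_2=g_3=\frac12$. Every $\xi(m)$ equals $\frac12$. But if $h_2=1-h_1$, the three members are never all correct, so $g_3^3=0$. The right side of (2) is therefore not a lower bound on $g_k^n$ in general.

For $k>n/2$, what it bounds tightly is the probability $g^n_{n-k+1}$ that the $k$-of-$n$ classifier is *either correct or answers "unknown"*. The tight bound on the performance itself is (2) with $k$ replaced by $n-k+1$:

$$\min g_k^n=\max\Big(0,\ \max_{1\le m\le n-k+1}\frac1m\Big(\sum_{i=n-k-m+2}^{n}g_i-(k-1)\Big)\Big).\tag{6}$$

**Example 3 (Intermediate performances)** Consider the ensemble (4) for any $t\in[0,1]$ satisfying (3). Where $u\ge t$, member $i$ is correct exactly when $u<g_i$, so at least $k$ members are correct exactly when $u<g_{n-k+1}$. Together with the claim in the proof, this gives

$$g_k^n=\max(t,\ g_{n-k+1}).$$

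Varying $t$ produces every value from $g_{n-k+1}$ up to the maximum. The same construction for the negated members, with threshold $n-k+1$, produces every value from $g_{n-k+1}$ down to the minimum. The attainable performances thus fill the interval between (6) and (1).

## 5 Related work

In the language of events, Theorem 1 predates its use for classifiers. Hailperin (1965) treats bounds of this kind by linear programming. Equation (1) is due to Rüger (1978); see also Morgenstern (1980) and, for lower bounds, Rüger (1981). Equation (6) appears in an equivalent form in Salako (2025, Corollary 3.3). For classifiers of equal performance, Kuncheva et al. (2003) describe the best and worst voting patterns. Our arguments for the inequality in (1) and for negation are the standard ones, which Matan also uses. The contribution here is the attainment step.

Padmanabhan et al. (2021) reach extremal distributions through linear programming duality. Salako (2025) applies three successive rearrangements to an arbitrary distribution and then identifies the number of "dominating" events. That number also governs the fixed-point form in Salako & Muhammad (2026).

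The closest work is Lin, Sun & Wang (2026, Section 4). They attain (1) by folding intervals into layers, and they also characterize all maximizers, which we do not. Folding itself is classical: it underlies systematic sampling (Madow 1949) and the wrap-around rule in scheduling (McNaughton 1959). We take the idea of reducing partial sums modulo $t$ from these two sources. Piecewise translations such as (4) are known as shuffles of Min (Mikusiński, Sherwood & Taylor 1992), and Salako (2025) mentions them as a possible route to such bounds.

Folding is the simplest earlier method we know. An interval longer than $t$ overlaps itself when folded, and a member cannot vote twice. The usual form of the method therefore has four steps:

1. Cut the long intervals down to length $t$, or set them aside.
2. Deduce from the numbers $\Sigma(m)$ that what remains fills the required layers.
3. Fold, and check that the layers above a point belong to different members.
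4. Restore what was removed, so that each performance is exact.

Our proof has no counterpart of steps 1, 2 and 4, and (5) replaces step 3. The resulting ensemble is still a folded one, so the saving lies in its definition and verification. This comparison is with the method as just described. We have not had access to the full proofs of Rüger, of Morgenstern, or of Lemma 1 of Lin, Sun & Wang, and we make no line-by-line comparison with those texts.

## 6 Discussion

Two choices make the proof short. First, we rotate the uniform variable and then compare it with $g_i$. This gives each member exactly its prescribed performance, however large $g_i$ is relative to $t$.

Second, we count votes only up to the last error. That error itself shows that all the steps counted are shorter than $t$, so correct votes and carries coincide. The inequalities (3) can then be used just as they stand, and the same partial sums $s_j$ prove both the bound and its tightness.
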